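\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{{\mathbf A}}
\newcommand{\bC}{{\mathbf C}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bW}{{\mathbf W}}
\newcommand{\bY}{{\mathbf Y}}
\newcommand{\bZ}{{\mathbf Z}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\bq}{{\mathbf q}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\byb}{{\bar{\mathbf y}}}
\newcommand{\bYb}{{\bar{\mathbf Y}}}
\newcommand{\bone}{{\mathbf 1}}
\newcommand{\bzero}{{\mathbf 0}}
\newcommand{\bSigma}{{\mathbf \Sigma}}
\newcommand{\lH}{\lambda_{\bH}}
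\newcommand{\lW}{\lambda_{\bW}}
\newcommand{\MSE}{\textnormal{MSE}}
\DeclareMathOperator{\tr}{tr}

\title{Neural Multivariate Regression: A Short Proof of the Multi-Task
Advantage in the Unconstrained Feature Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andriopoulos, Basnet, Guevara, Guo and Ross showed that, in the Unconstrained
Feature Model (UFM), one multi-task regression model has training error no
larger than that of separate single-task models regularized at least as
strongly. Their proof imports the solution of a non-convex factorization
problem and then applies the Schur--Horn theorem in six cases. We give a
self-contained proof, about one page long, of this theorem with all its
strictness and equality statements, and of the formula for the training error
on which it rests. Completing one square shows that the optimal residual
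covariance is the target covariance with its eigenvalues capped at the
regularization constant. The comparison is then read off the diagonal of that
matrix, and so it holds for each task individually. The whitening and
normalization theorems of the same paper follow in a few more lines.
\end{abstract}

\section{Introduction}

The Unconstrained Feature Model (UFM) \cite{fang,mixon} treats the last-layer
features of a deep network as free variables. For regression, training then
becomes a regularized matrix factorization problem whose optimal mean-squared
error (MSE) can be computed exactly. Andriopoulos et al.\ \cite{source} give
this formula in their Theorem~3.1. They use it to obtain their main result,
Theorem~4.2, which compares a model trained on $n$ tasks with $n$ models trained
on one task each.

The proof in \cite{source} has two costly steps, and we ask a question about
each:
\begin{enumerate}
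\item \textbf{Solving the UFM:} Can the optimal error be found without
classifying critical points and without passing to a convex relaxation?
\item \textbf{Comparing the models:} One error depends on the eigenvalues of the
target covariance $\bSigma$, and the other on its diagonal entries. Can they be
compared, including the cases of equality, without majorization?
\end{enumerate}

Both answers are yes. The key is to keep the whole covariance matrix $\bC$ of
the optimal residual, of which the MSE is only the trace.
\begin{itemize}
\item We write down the optimal residual and complete the square around it. This
one inequality deals with the bias, proves global optimality, and shows that all
minimizers have the same residual. It identifies $\bC$ as $\bSigma$ with
eigenvalues capped at the regularization constant $c$.
\item It follows that $\bC\preceq\bSigma$ and $\bC\preceq c\bI_n$. So the error
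$\bC_{ii}$ on task $i$ is at most $\min\{\bSigma_{ii},c\}$, which is exactly the
error of the $i$-th single-task model.
\end{itemize}
The proofs use the singular value decomposition (SVD) of the targets, the
Cauchy--Schwarz inequality, and $2xy\le x^2+y^2$. They invoke no result from the
papers we cite.

\section{Related work}

The error formula in \cite{source} is deduced from a lemma of Zhou et al.\
\cite{zhou}, as is the earlier description of the UFM minimizers in
\cite{prevalence}. That lemma is proved by analyzing the critical points of the
factorized loss and their Hessians. It also gives a strict saddle property,
which the comparison does not need and which we do not prove. The comparison in
\cite[Appendix D]{source} uses the Schur--Horn theorem and six cases, the last
of them subdivided, according to where the two regularization constants lie
relative to the spectrum of $\bSigma$.

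We know of no later proof of the comparison theorem, but a shorter one can be
assembled from the literature. One first eliminates the bias. One next replaces
the two penalties by the nuclear norm of the product, using the variational
characterization of that norm \cite{srebro}; see Hastie et al.\
\cite[Section 2]{hastie}. The resulting convex problem is solved by the singular
value thresholding theorem. This has been proved from the subdifferential of the
nuclear norm \cite{cai}, from von Neumann's trace inequality \cite{hastie}, and
from the fact that deleting off-diagonal entries cannot increase the nuclear
norm \cite{boas}. Finally, Peierls' inequality (see \cite{carlen}) for the
concave function $x\mapsto\min\{x,c\}$ gives the non-strict comparison, and the
strict cases remain to be examined.

Our proof needs no separate treatment of the bias, no nuclear norm, and no
thresholding theorem or trace inequality. It does take two ideas from this
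literature. First, the matrix $\bE$ in Appendix~\ref{app:closed} is, up to
scale, the subgradient exhibited by Cai, Cand\`es and Shen
\cite[Theorem 2.1]{cai}. Certifying a factorization through the spectral norm of
its residual is also well established \cite{ciliberto,haeffele}, and our lower
bound is the underlying weak duality, written directly for the factors. Second,
the bound on $\bC_{ii}$ is a special case of the Jensen step in the usual proof
of Peierls' inequality. The contribution here is the short argument that joins
these ideas through the residual covariance, together with its task-by-task
consequences.

\section{The UFM for multivariate regression}

We use the notation of \cite{source}. The columns of
$\bY\in\mathbb{R}^{n\times M}$ are the targets of $M$ training examples. Given
features $\bH\in\mathbb{R}^{d\times M}$, weights $\bW\in\mathbb{R}^{n\times d}$
and a bias $\bb\in\mathbb{R}^n$, define the scaled residual
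\[
\bR:=M^{-1/2}\,(\bY-\bW\bH-\bb\bone_M^T).
\]
The training MSE is $\|\bR\|_F^2$, and the MSE on task $i$ is
$(\bR\bR^T)_{ii}$. The UFM-loss is
\begin{equation}\label{loss}
\mathcal{L}(\bH,\bW,\bb):=\frac12\|\bR\|_F^2+\frac{\lH}{2M}\|\bH\|_F^2
+\frac{\lW}{2}\|\bW\|_F^2 .
\end{equation}
As in \cite{prevalence}, we take $\lH,\lW>0$ and $d\ge n$; see
Remark~\ref{rem:hyp}. Put $c:=\lH\lW$.

\subsection{Closed-form expressions}

Let $\byb$ be the mean target, $\bYb:=\byb\bone_M^T$, and
$\bSigma:=M^{-1}(\bY-\bYb)(\bY-\bYb)^T$. Following \cite{source}, assume that
$\bSigma$ has full rank. Write
$\lambda_{\max}=\lambda_1\ge\dots\ge\lambda_n=\lambda_{\min}>0$ for its
eigenvalues and $\bu_1,\dots,\bu_n$ for corresponding orthonormal eigenvectors.
Let $j^*$ be the number of indices $j$ with $\lambda_j\ge c$, and define the
\emph{capped covariance}
\begin{equation}\label{capped}
\bC:=\sum_{j=1}^n\min\{\lambda_j,c\}\,\bu_j\bu_j^T .
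\end{equation}

\begin{theorem}\label{thm:closed}
The loss \eqref{loss} attains its minimum, and every minimizer
$(\bH^*,\bW^*,\bb^*)$ satisfies $\bR\bR^T=\bC$. In particular,
\begin{equation}\label{mse}
\MSE(\bH^*,\bW^*,\bb^*)=\tr\bC=j^*c+\sum_{j>j^*}\lambda_j ,
\end{equation}
which for a single task of variance $\sigma^2$ equals $\min\{\sigma^2,c\}$.
Moreover,
\begin{equation}\label{value}
\mathcal{L}(\bH^*,\bW^*,\bb^*)=\frac12\MSE(\bH^*,\bW^*,\bb^*)
+\sqrt c\sum_{j\le j^*}\bigl(\sqrt{\lambda_j}-\sqrt c\bigr).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:closed}.

\begin{remark}
Theorem~\ref{thm:closed} contains \cite[Theorem 3.1]{source}, with a correction
to the loss value in equation~(5) there. That equation lacks the factor $1/2$:
for $n=1$ and $c>\sigma^2$ it gives $\sigma^2$, although
$\mathcal{L}(\bzero,\bzero,\byb)=\sigma^2/2$. Also, the diagonal entries of
$\bSigma^{1/2}-\sqrt c\,\bI_n$ that it uses must be taken in the eigenbasis. For
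$c<\lambda_{\min}$, formula \eqref{value} agrees with
\cite[Corollary 4.2(iv)]{prevalence}. The MSE formulas of \cite{source} are
unaffected.
\end{remark}

\begin{remark}\label{rem:hyp}
A lower bound on $d$ is implicit in \cite{source}, and one is needed. If $d=1$,
$\bSigma=\bI_2$ and $c<1/2$, the direction orthogonal to $\bW$ alone contributes
error at least $1>2c$. Our proof requires only that $d$ be at least the number
of eigenvalues exceeding $c$. The formulas also hold at any minimizer when
$c=0$. Indeed, rescaling an exact factorization of $\bY-\bYb$ then shows that
$\inf\mathcal{L}=0$, so a minimizer, if one exists, has $\bR=\bzero$.
\end{remark}

\section{Multi-task vs single-task models}

Let $\MSE(\text{multi},c)$ denote the error \eqref{mse} of the joint model. The
alternative is to minimize a separate UFM-loss for each row of $\bY$, using
regularization parameters whose product is $\tilde c$. Let
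$\MSE(\text{n-single},\tilde c)$ be the sum of the $n$ resulting errors. Task
$i$ has variance $\sigma_i^2:=\bSigma_{ii}$, and $k^*$ denotes the number of
tasks with $\sigma_i^2\ge\tilde c$. Applying Theorem~\ref{thm:closed} to one row
at a time gives the following.

\begin{corollary}\label{cor:single}
The $i$-th single-task model has training MSE $\min\{\sigma_i^2,\tilde c\}$.
\end{corollary}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose $c\le\tilde c$. On every task, the training MSE of the multi-task model
is at most that of the corresponding single-task model. Hence
\begin{equation}\label{main}
\MSE(\textnormal{multi},c)\le\MSE(\textnormal{n-single},\tilde c).
\end{equation}

$(i)$ For $\tilde c=c$, inequality \eqref{main} is strict if $j^*<k^*$, and it
is an equality if $c\le\lambda_{\min}$ or $c\ge\lambda_{\max}$.

$(ii)$ For $c<\tilde c$, inequality \eqref{main} is strict if
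$c<\lambda_{\max}$, and it is an equality if $c\ge\lambda_{\max}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Inequality \eqref{main} and parts
$(i)$ and $(ii)$ include every assertion of \cite[Theorem 4.2]{source}. The
task-by-task statement is additional. It says that, in the UFM, joint training
never lowers the total error at the expense of some task.

\section{Whitening and normalizing the targets}

The remaining theorems in the body of \cite{source} concern the following
procedure. Replace the targets by $\bA^{-1}(\bY-\bYb)$, minimize the UFM-loss
with zero bias, and measure the MSE of the predictions $\bA\bW\bH+\bYb$ against
$\bY$. The choice $\bA=\bSigma^{1/2}$ gives $\MSE(\text{de-whiten})$, and
$\bA=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ gives $\MSE(\text{de-normalize})$.
Let $\tilde\lambda_{\min}\le1\le\tilde\lambda_{\max}$ be the extreme eigenvalues
of the target correlation matrix $\bP$.

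\begin{theorem}\label{thm:white}
For every $c>0$,
\[
\MSE(\textnormal{de-normalize})\le\MSE(\textnormal{de-whiten})
=\min\{c,1\}\sum_{j=1}^n\lambda_j ,
\]
with equality if $c\le\tilde\lambda_{\min}$ or $c\ge\tilde\lambda_{\max}$.
\end{theorem}

The proof is in Appendix~\ref{app:white}. This contains
\cite[Theorems 5.1 and 5.3]{source}. It also orders the two methods for
intermediate $c$, a range left open there. Subtracting \eqref{mse} gives
\[
\MSE(\text{de-whiten})-\MSE(\text{multi},c)=
\begin{cases}
c\sum_{j\le j^*}(\lambda_j-1)-(1-c)\sum_{j>j^*}\lambda_j, & c\le1,\\[3pt]
\sum_{j\le j^*}(\lambda_j-c), & c>1.
\end{cases}
\]
The sign of this expression is the content of \cite[Theorem 5.2]{source}.
Combined with the equality cases of Theorem~\ref{thm:white}, it gives
\cite[Theorem 5.4]{source}.

\section{Conclusion}

The multi-task advantage in the UFM comes from two bounds on the optimal
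residual: in any direction, its variance is at most that of the targets and at
most $c$. A single-task model always attains one of these bounds, whereas a
joint model can fall below both on a given task. These results concern global
minimizers of the UFM-loss. Whether networks trained with ordinary weight decay
also show the task-by-task advantage is a question for experiments.

\appendix

\section{Proof of Theorem \ref{thm:closed}}\label{app:closed}

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

\begin{proof}[Proof of Theorem \ref{thm:closed}]
Take the SVD of the centered targets and cap its singular values at $\sqrt c$:
\[
\bZ:=M^{-1/2}(\bY-\bYb)=\sum_{j=1}^n\sqrt{\lambda_j}\,\bu_j\bv_j^T,
\qquad
\bE:=\sum_{j=1}^n\min\{\sqrt{\lambda_j},\sqrt c\}\,\bu_j\bv_j^T .
\]
Let $r$ be the number of eigenvalues exceeding $c$, and put
$a_j:=\sqrt{\lambda_j}-\sqrt c$. Then
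\[
\bE\bE^T=\bC\preceq c\bI_n,\qquad
\bZ-\bE=\sum_{j\le r}a_j\bu_j\bv_j^T,\qquad
\langle\bE,\bZ-\bE\rangle=\sqrt c\sum_{j\le r}a_j .
\]
Since $\bZ\bone_M=\bzero$, every $\bv_j$ is orthogonal to $\bone_M$, and so
$\bE\bone_M=\bzero$.

\textbf{Lower bound.} For any $(\bH,\bW,\bb)$ we have
$\bZ-\bR=M^{-1/2}\bigl(\bW\bH+(\bb-\byb)\bone_M^T\bigr)$. Using in turn
$\bE\bone_M=\bzero$, the Cauchy--Schwarz inequality with
$\|\bW^T\bE\|_F^2=\tr(\bW^T\bC\bW)\le c\|\bW\|_F^2$, and $2xy\le x^2+y^2$, we get
\[
2\langle\bE,\bZ-\bR\rangle
=\frac{2}{\sqrt M}\langle\bW^T\bE,\bH\rangle
\le2\sqrt{\frac cM}\,\|\bW\|_F\|\bH\|_F
\le\lW\|\bW\|_F^2+\frac{\lH}{M}\|\bH\|_F^2 .
\]
Add $\|\bR\|_F^2$ and complete the square:
\begin{equation}\label{square}
2\mathcal{L}(\bH,\bW,\bb)\ \ge\ \|\bR\|_F^2+2\langle\bE,\bZ-\bR\rangle
\ =\ \|\bR-\bE\|_F^2+K,
\end{equation}
where
$K:=\|\bE\|_F^2+2\langle\bE,\bZ-\bE\rangle=\tr\bC+2\sqrt c\sum_{j\le r}a_j$.

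\textbf{Attainment.} Choose orthonormal $\bq_1,\dots,\bq_r\in\mathbb{R}^d$, let
$t:=(\lH/\lW)^{1/4}$, and set
\[
\bW=t\sum_{j\le r}\sqrt{a_j}\,\bu_j\bq_j^T,\qquad
\bH=\frac{\sqrt M}{t}\sum_{j\le r}\sqrt{a_j}\,\bq_j\bv_j^T,\qquad
\bb=\byb .
\]
Then $\bR=\bE$ and
$\lW\|\bW\|_F^2=\frac{\lH}{M}\|\bH\|_F^2=\sqrt c\sum_{j\le r}a_j$, so
$2\mathcal{L}=K$.

By \eqref{square}, the minimum of $\mathcal{L}$ is therefore $K/2$, and every
minimizer has $\bR=\bE$. This gives $\bR\bR^T=\bC$ and \eqref{mse}. It also
gives \eqref{value}, because $a_j=0$ for $r<j\le j^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{capped}, both $\bSigma-\bC$ and $c\bI_n-\bC$ are positive
semi-definite. Their diagonal entries are thus non-negative, so
\[
\bC_{ii}\le\min\{\sigma_i^2,c\}\le\min\{\sigma_i^2,\tilde c\}.
\]
The left side is the multi-task error on task $i$ (Theorem~\ref{thm:closed}),
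and the right side is the single-task error (Corollary~\ref{cor:single}).
Summing over $i$ gives \eqref{main}, with equality exactly when every
$\bC_{ii}$ equals $\sigma_i^2$ or $\tilde c$.

\textbf{Equality.} If $c\ge\lambda_{\max}$, then $\bC=\bSigma$. If
$\tilde c=c\le\lambda_{\min}$, then $\bC=\tilde c\,\bI_n$. Either way,
\eqref{main} is an equality.

\textbf{Strictness.} Suppose that \eqref{main} is an equality. If $c<\tilde c$,
no $\bC_{ii}$ can equal $\tilde c$. Hence $\tr\bC=\tr\bSigma$, which forces
$c\ge\lambda_{\max}$. If $c=\tilde c$, then $k^*$ diagonal entries of the
positive semi-definite matrix $c\bI_n-\bC$ vanish. The corresponding $k^*$
coordinate vectors lie in its kernel, which has dimension $j^*$ by
\eqref{capped}. Hence $k^*\le j^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:white}}\label{app:white}

\begin{proof}[Proof of Theorem \ref{thm:white}]
The transformed targets are centered, so the minimizer constructed in
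Appendix~\ref{app:closed} has zero bias. Every minimizer with the bias fixed at
zero is therefore a global minimizer. By Theorem~\ref{thm:closed}, its scaled
residual $\bR'$ satisfies $\bR'(\bR')^T=\bC'$, where $\bC'$ is the capped
covariance of the transformed targets. In the original coordinates the scaled
residual is $\bA\bR'$, so the MSE is $\tr(\bA\bC'\bA^T)$.

Whitened targets have covariance $\bI_n$. Thus $\bC'=\min\{c,1\}\bI_n$, and the
MSE is $\min\{c,1\}\tr\bSigma$.

Normalized targets have covariance $\bP$, whose diagonal entries are $1$, and
the MSE is $\sum_i\sigma_i^2\bC'_{ii}$. Theorem~\ref{thm:main}, applied to these
targets with $\tilde c=c$, gives $\bC'_{ii}\le\min\{c,1\}$, with equality for
all $i$ if $c\le\tilde\lambda_{\min}$ or $c\ge\tilde\lambda_{\max}$. Since
$\sum_i\sigma_i^2=\tr\bSigma$, the theorem follows.
\end{proof}

\end{document}
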